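# Analysis of the Memory Required for Global Convergence of Time-Invariant Total Least-Squares Learning Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Choy and Siu showed that a constrained anti-Hebbian rule for total least-squares (TLS) fitting, which stores only its $n$ weights, diverges from some initial states. We determine how much memory is needed to remove all dependence on the initial state. We allow any time-invariant rule, with arbitrary dependence on the sample and an arbitrary read-out. We call it globally convergent if its averaged differential equation reaches the TLS solution from every initial state. For sources of bounded power whose TLS condition number is at most a known $\kappa\ge3$, the least number of state variables is $n\min\{n,\ln^2\kappa\}$, up to absolute constant factors. The rules attaining this order also converge with probability one, for independent samples with finite fourth moments and the usual decreasing gains. We prove two further results. First, every continuously differentiable rule that stores only the weights, and always has the TLS solution as a stable equilibrium, fails on an open set of initial states for generic sources. Second, smooth, locally convergent second-order rules with fewer than $n(n+3)/2$ variables have a worst-case time constant of order at least $\sqrt\kappa$ in their averaged recursion.**

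***Index Terms*—Anti-Hebbian learning, global convergence, memory lower bound, stochastic approximation, total least squares.**

## I. INTRODUCTION

In adaptive filtering and system identification, a relation $d\approx w^Tx$ is learned from a stream of samples $\xi=(x,d)\in\mathbb R^N$, where $N=n+1$. When both $x$ and $d$ are noisy, the appropriate criterion is total least squares. Write

$$R=E\,\xi\xi^T=\begin{bmatrix}A&b\\ b^T&R_{NN}\end{bmatrix},\qquad \Psi=\begin{bmatrix}w\\-1\end{bmatrix},\qquad \rho(w)=\frac{\Psi^TR\Psi}{\Psi^T\Psi}.$$

The TLS solution $w^*$ minimizes $\rho$. The critical points of $\rho$ are the $w$ for which $\Psi$ is an eigenvector of $R$.

Let $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}=\lambda$ be the eigenvalues of $R$, and let $\mathbf e$ be the last coordinate vector. Put

$$\delta(R)=\lambda_{\min}(A)-\lambda=\min_{y\perp\mathbf e,\ |y|=1}y^T(R-\lambda I)y. \tag{1}$$

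When $\delta(R)>0$, the solution exists and is unique, and $1/\delta(R)$ measures its sensitivity [1]. The vector $\Psi^*=(w^*,-1)$ then spans the eigenspace of $\lambda$ (the *minor component*), and

$$w^*=(A-\lambda I)^{-1}b,\qquad \rho(w)-\lambda=\frac{(w-w^*)^T(A-\lambda I)(w-w^*)}{1+|w|^2}. \tag{2}$$

The anti-Hebbian rules of Xu, Oja, and Suen [2] and of Luo *et al.* [3] learn the minor component with $n+1$ variables. Gao, Ahmad, and Swamy [4] reduced the memory to $n$ variables with the rule

$$w(t+1)=w(t)-\mu(t)\,\eta(t)\,[x(t)+d(t)w(t)],\qquad \eta=w^Tx-d. \tag{3}$$

Choy and Siu [5] proved that the differential equation of (3) diverges whenever $1+w(0)^Tw^*<0$, and that it converges from $w(0)=0$. They observed that a filter tracking a changing source cannot choose its initial state, and they proposed re-initialization as a remedy. Their work raises two questions. Is the failure caused by the particular rule (3) or by its small memory? How much memory makes every initial state safe?

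To pose these questions precisely, we consider all rules of the form

$$z(t+1)=z(t)+\mu(t)F(z(t),\xi(t)),\qquad \text{output } h(z(t))\in\mathbb R^n. \tag{4}$$

The state $z$ lies in $\mathbb R^m$, and $m$ is the *memory*. The function $F$ is locally Lipschitz in $z$ and does not depend on $t$. Its dependence on $\xi$ and the read-out $h$ are arbitrary. If the samples have distribution $P$, the associated differential equation is

$$\frac{dz}{d\tau}=f(z,P),\qquad f(z,P)=E_PF(z,\xi). \tag{5}$$

A *source* will mean a finitely supported distribution that is symmetric under $\xi\mapsto-\xi$. Finite support makes (5) meaningful for every $F$. Our lower bounds need no other distributions, and our algorithms are not restricted to these. Every positive semidefinite matrix is the correlation matrix of a source: apply its square root to a vector of independent random signs. Define

$$\mathcal R_\kappa=\{R:\ 0\preceq R\preceq I,\ \ \delta(R)\ge1/\kappa\},$$

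and let $\mathcal P_\kappa$ be the set of sources with $R\in\mathcal R_\kappa$.

A rule is *globally convergent on* $\mathcal P_\kappa$ if, for every $P\in\mathcal P_\kappa$, every solution of (5) converges to a point at which $h=w^*$. The rule may depend on $n$ and $\kappa$. Let $m^*(n,\kappa)$ be the least memory of such a rule. The main objective of this paper is to prove that

$$m^*(n,\kappa)\asymp n\min\{n,\ln^2\kappa\},\qquad n\ge1,\ \kappa\ge3.$$

In Section II, we show that the failure found in [5] is shared by all smooth, locally stable rules whose state is the weight vector. In Section III, we review related work and prove the main theorem. Section IV shows that, for smooth second-order rules, removing the effect of $\kappa$ on the speed of the averaged recursion takes quadratic memory. Section V discusses tracking and the limits of the model.

## II. DIVERGENCE OF MINIMUM-MEMORY LEARNING RULES

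Call a rule *direct* if $m=n$ and $h(z)=z$, as in (3). The geometric obstacle for such rules is that the set $\{\rho<\lambda_n\}$ usually has two components, and only one of them contains $w^*$. We show that local stability alone forces a direct rule to descend $\rho$, so that it cannot leave the wrong component.

*Theorem 1:* Let a direct rule be continuously differentiable in $w$. Suppose that $w^*$ is a Lyapunov stable equilibrium of (5) for every source with $R\preceq I$ and $\delta(R)>0$. Then

$$f(w,P)=-M(w)\nabla\rho(w),\qquad M(w)+M(w)^T\succeq0, \tag{6}$$

where $M$ does not depend on the source. For each such source with $\lambda_{\min}(A)<\lambda_n$, which is the generic case, the set

$$\Omega=\{w:\ \rho(w)<\lambda_n,\ \ 1+w^Tw^*<0\}$$

is open, nonempty, and forward invariant, and $|w-w^*|>2$ on it. If $M+M^T\succ0$ everywhere, every solution starting in $\Omega$ is unbounded. $\square$

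*Proof of Theorem 1:* Since sources are symmetric, we may replace $F$ by its even part in $\xi$. Let

$$g(w,\xi)=\frac{2\eta}{1+|w|^2}\Big(x-\frac{\eta w}{1+|w|^2}\Big),\qquad\text{so that}\quad E\,g(w,\xi)=\nabla\rho(w).$$

Fix $w$. For any small $Q\succ0$, the matrix $R_Q=\frac12I+[I\ \ w]^TQ[I\ \ w]$ satisfies $0\prec R_Q\prec I$. It has TLS solution $w$, and $A-\lambda I=Q$.

The first step is an instance of Osband's principle [6]. Let $\nu$ be a symmetric, finitely supported signed measure with $\int d\nu=0$ and $\int g\,d\nu=0$. By mixing a small multiple of $|\nu|$ with a suitable source, we obtain a source $P$ with correlation matrix $R_Q$ whose support contains that of $\nu$. For small $\epsilon$, $P+\epsilon\nu$ is a source for which $\Psi$ is still an eigenvector, and by continuity it is still the minor one. Thus $w$ is an equilibrium for both sources, and $\int F\,d\nu=0$.

By linear algebra, $F(w,\cdot)$ equals $-M(w)g(w,\cdot)$ plus a constant vector. Averaging over $P$ shows that the constant is zero. The values of $g(w,\cdot)$ span $\mathbb R^n$, so $M$ is determined locally by $n$ fixed samples and is continuous.

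By (2), the Jacobian of $f$ at $w$ for the correlation matrix $R_Q$ is $-2M(w)Q/(1+|w|^2)$. Stability excludes eigenvalues with positive real part, so $\operatorname{tr}M(w)Q\ge0$. This holds for all small $Q\succ0$, which proves (6). Hence $\rho$ never increases along a solution.

On the hyperplane $1+w^Tw^*=0$ we have $\Psi\perp\Psi^*$, and so $\rho\ge\lambda_n$. Therefore $\Omega$ is forward invariant.

Let $y$ be a unit minor eigenvector of $A$. Since $y^TAy<\lambda_n$, the vector $(y,0)$ is not orthogonal to $\Psi^*$, that is, $y^Tw^*\ne0$. As $\rho(sy)\to y^TAy$ when $|s|\to\infty$, we have $sy\in\Omega$ for large $s$ of the appropriate sign.

On $\Omega$ we have $(w^*-w)^Tw^*>1+|w^*|^2\ge2|w^*|$, which gives $|w-w^*|>2$. Finally, suppose that $M+M^T\succ0$. By LaSalle's principle, a bounded solution in $\Omega$ would accumulate at a critical point of $\rho$ with value below $\lambda_n$. The only such point is $w^*$, which is a contradiction. $\square$

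For the rule (3), $M=\frac12(1+|w|^2)(I+ww^T)$, and $\Omega$ lies in the divergence half-space of [5]. Theorem 1 shows that no smooth redesign of the update can recover this part of the half-space.

## III. MEMORY OF GLOBALLY CONVERGENT LEARNING RULES

### A. Review on Previous Approaches

*1) Analyses of Particular Rules:* Domains of convergence have been studied for the rules in [2]–[5] and for the TLS EXIN neuron [7]. With $n+1$ variables, the normalized rule of [2] converges from almost every initial state, but all the other eigenvectors remain equilibria. Work on streaming principal component analysis, such as [8], obtains sharp statistical rates with linear memory for rules that have the same unwanted equilibria. Lower bounds such as [9] count matrix–vector products rather than state variables. We know of no earlier superlinear lower bound on $m^*$, and no earlier subquadratic upper bound.

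*2) Ideas Used in the Proof:* The distributions for which a given state is an equilibrium satisfy $m$ linear equations. This observation is the basis of lower bounds in the theory of elicitation complexity [10], [11]. Here, counting dimensions gives only $m\ge n$. We must find a distribution that satisfies the same equations, has a different solution, and is still well conditioned.

For this we use a Cauchy matrix. The scale $\ln^2\kappa$ is familiar from the singular values of such matrices and from Zolotarev's rational approximations [12]. Lemma 2 uses a counting of active constraints like that of Beck and Fiala [13]. For the upper bound, we turn the successive shifts of the shift-and-invert method of Garber and Hazan [14] into layers that all run at the same time. Each layer is driven by $\mathbf e$, which is the safe initial direction identified in [5].

### B. The Proposed Theorem

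*Theorem 2:* There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$ and $\kappa\ge3$,

$$c_1\,n\min\{n,\ln^2\kappa\}\ \le\ m^*(n,\kappa)\ \le\ c_2\,n\min\{n,\ln^2\kappa\}. \tag{7}$$

More precisely, the following statements hold.

1) Let $q=\lceil3\ln\kappa\rceil$ and $J=\lceil3\log_2\kappa\rceil+2$. There is a rule with memory $\min\{(Jq+1)N,\ n(n+3)/2\}$ such that, for every distribution with $R\in\mathcal R_\kappa$, (5) has a globally asymptotically stable equilibrium with output $w^*$. Suppose also that the samples are independent and identically distributed with finite fourth moments, and that
$$0<\mu(t)\le1,\qquad \sum\mu(t)=\infty,\qquad \sum\mu(t)^2<\infty. \tag{8}$$
Then the output of (4) converges to $w^*$ with probability one, from every initial state.

2) Let $\ell\ge1$ be an integer with $\ell^2\le N/3$ and $\exp(60\ell)\le\kappa$. There is a source $P_0\in\mathcal P_\kappa$ with the following property. Take any rule with $m\le N\ell^2/120$, and any equilibrium $z_0$ of (5) for $P_0$. Then $z_0$ is also an equilibrium for some $P'\in\mathcal P_\kappa$ such that the unit minor components of $P_0$ and $P'$ have inner product less than $10^{-5}$ in absolute value. $\square$

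We need three lemmas. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

*Lemma 1:* Let $R$ be symmetric with unit minor eigenvector $v$, and let $c=|\mathbf e^Tv|$. Then $\delta(R)\ge(\lambda_n-\lambda)c^2$. If $0\preceq R\preceq I$, then also $\delta(R)\le c^2$.

*Proof:* We have $R-\lambda I\succeq(\lambda_n-\lambda)(I-vv^T)$, and $(v^Ty)^2\le1-c^2$ for every unit $y\perp\mathbf e$. This gives the first bound. The second is trivial if $c=1$. Otherwise put $y=v-(\mathbf e^Tv)\mathbf e$, so that $y\perp\mathbf e$ and $|y|^2=1-c^2$. Since $R-\lambda I\preceq I-vv^T$,

$$y^T(R-\lambda I)y=c^2\,\mathbf e^T(R-\lambda I)\mathbf e\le c^2(1-c^2).\qquad\square$$

The next lemma finds, in any large subspace, a matrix with an isolated top singular value and uniformly small entries. The bound on the entries is what allows us to treat rules that are arbitrary functions of the sample.

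*Lemma 2:* Let $L$ be a subspace of $\mathbb R^{K\times p}$ with codimension at most $Kp/20$. Then $L$ contains a matrix $C$ whose largest singular value is $1$, whose other singular values are at most $1/2$, and whose entries satisfy $|C_{ik}|\le\sqrt{5/(2p)}$.

*Proof:* Let $\Pi$ be the orthogonal projection onto $L^\perp$. Its trace is at most $Kp/20$. Hence, for some $i$, its compression to the matrices supported on row $i$ has trace at most $p/20$. These matrices therefore contain a subspace of dimension at least $p/2$ on which $\|\Pi W\|_F^2\le\|W\|_F^2/10$.

For $W\ne0$ in this subspace, put $Y=W-\Pi W\in L$. Then $\langle Y,W\rangle=\|Y\|_F^2\ge0.9\|W\|_F^2$, and the $i$th row $Y_i$ satisfies

$$|Y_i|^2\ge\frac{\langle Y,W\rangle^2}{\|W\|_F^2}\ge0.9\,\|Y\|_F^2.$$

Thus the quadratic form $\Phi(Y)=|Y_i|^2-0.8\|Y\|_F^2$ is positive definite on a subspace $L_+\subset L$ of dimension at least $p/2$.

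Now let $Y$ maximize $\Phi$ over $L\cap[-1,1]^{K\times p}$. Suppose that fewer than $p/2$ entries of $Y$ equal $\pm1$. Then some nonzero $Y'\in L_+$ vanishes at all these entries, and both $Y\pm\epsilon Y'$ are feasible for small $\epsilon$. The average of their values is $\Phi(Y)+\epsilon^2\Phi(Y')>\Phi(Y)$, which is impossible.

Hence $\|Y\|_F^2\ge p/2$. Since $\Phi(Y)\ge\Phi(0)=0$, the largest singular value $\sigma$ of $Y$ satisfies $\sigma^2\ge0.8\|Y\|_F^2\ge2p/5$. The squares of the other singular values sum to at most $0.2\|Y\|_F^2\le\sigma^2/4$. Take $C=Y/\sigma$. $\square$

*Lemma 3:* Let $\zeta_i=\exp(-i/\ell)$ for $1\le i\le\ell^2$. The smallest eigenvalue of the matrix $[1/(\zeta_i+\zeta_j)]$ is at least $\pi\ell\exp(-\pi^2\ell)$.

*Proof:* We use the identities

$$\frac1{\zeta_i+\zeta_j}=\frac{\operatorname{sech}((i-j)/2\ell)}{2\sqrt{\zeta_i\zeta_j}},\qquad \operatorname{sech}(s/2)=\int_{\mathbb R}\exp(\mathrm i\omega s)\operatorname{sech}(\pi\omega)\,d\omega.$$

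They show that the quadratic form of the matrix at a real vector $y$ is

$$\frac12\int_{\mathbb R}\Big|\sum_k y_k\zeta_k^{-1/2}\exp(\mathrm ik\omega/\ell)\Big|^2\operatorname{sech}(\pi\omega)\,d\omega.$$

Restrict the integral to $|\omega|\le\pi\ell$, where $\operatorname{sech}(\pi\omega)\ge\exp(-\pi^2\ell)$. Parseval's identity gives the lower bound $\pi\ell\exp(-\pi^2\ell)\sum_ky_k^2/\zeta_k$, and $\zeta_k\le1$. $\square$

*Proof of Theorem 2, Part 1:* We give two rules, and use whichever has the smaller memory.

The first rule stores a symmetric matrix $Z$ of trace zero, which takes $n(n+3)/2$ variables. It uses

$$F(Z,\xi)=\xi\xi^T-\frac{|\xi|^2}{N}I-Z, \tag{9}$$

and $h(Z)$ is the TLS solution of $Z$, or $0$ if $\delta(Z)=0$. Its equilibrium $R-(\operatorname{tr}R/N)I$ is globally asymptotically stable and has the same TLS solution as $R$.

*The cascade.* The second rule stores vectors $u_{j,i}\in\mathbb R^N$ for $0\le j<J$ and $1\le i\le q$, a weight vector $w$, and a scalar $r$. Its memory is $(Jq+1)N$, and its output is $w$.

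Let $\bar u_{j,i}$ be the projection of $u_{j,i}$ onto the unit ball, and put $\bar u_{j,0}=\mathbf e$. With $\Delta_j=2^{-j}$, define the following functions of the state:

$$\chi_j=\max\{2/5,\ |\bar u_{j,q}|^{1/q}\},\qquad s_0=-1,\qquad s_{j+1}=s_j+\Delta_j(\chi_j^{-1}-1). \tag{10}$$

Let $\bar w$ be the projection of $w$ onto the ball of radius $\sqrt\kappa$. Let $\bar r$ be the projection of $r$ onto $[s_J,s_J+2\Delta_J]$, and put $\bar\eta=\bar w^Tx-d$. The components of $F$ are

$$\begin{aligned}
u_{j,i}:&\quad -u_{j,i}+\bar u_{j,i}-\tfrac12\big[(\xi^T\bar u_{j,i})\xi-s_j\bar u_{j,i}-\Delta_j\bar u_{j,i-1}\big],\\
w:&\quad -w+\bar w-\bar\eta x+\bar r\bar w,\\
r:&\quad -r+\bar\eta^2/(1+|\bar w|^2).
\end{aligned} \tag{11}$$

Each vector receives an anti-Hebbian update, and one iteration takes $O(m)$ operations. The mean field has the form $f(z)=-z+G(z)$, where $G$ is bounded and Lipschitz.

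We claim that (5) has only one solution that is bounded on the whole time axis. Consider any such solution. We use repeatedly the following consequence of variation of constants:

$$\dot y=-y+\phi\ \text{ with } y \text{ bounded on }\mathbb R\quad\Longrightarrow\quad\sup|y|\le\sup|\phi|. \tag{12}$$

*The layers.* We show by induction on $j$ that $s_j$ is a constant determined by $R$, and that

$$\Delta_j\le\lambda-s_j\le2\Delta_j. \tag{13}$$

This holds for $j=0$ because $0\le\lambda\le1$. Assume it for $j$. Since $s_j\ge-1$, the spectrum of $R-s_jI$ lies in $[\Delta_j,2]$. Therefore $B=I-\frac12(R-s_jI)$ has norm less than one, and the vectors

$$u_i^*=[\Delta_j(R-s_jI)^{-1}]^i\,\mathbf e$$

lie in the unit ball. If $\bar u_{j,i-1}\equiv u^*_{i-1}$, then

$$\frac d{d\tau}(u_{j,i}-u_i^*)=-(u_{j,i}-u_i^*)+B(\bar u_{j,i}-u_i^*).$$

Projections are nonexpansive, so (12) gives $u_{j,i}\equiv u_i^*$. By induction on $i$, this holds for all $i\le q$.

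By Lemma 1, $c\ge\kappa^{-1/2}$, and so $c^{1/q}\ge\exp(-1/6)>4/5$. Expanding $\mathbf e$ in the eigenvectors of $R$, we obtain

$$\frac45\cdot\frac{\Delta_j}{\lambda-s_j}\le|u_q^*|^{1/q}\le\frac{\Delta_j}{\lambda-s_j}.$$

The left side is at least $2/5$, so $\chi_j=|u_q^*|^{1/q}$. Thus $\Delta_j/\chi_j$ lies between $\lambda-s_j$ and $\frac54(\lambda-s_j)$. By (10) and (13),

$$\lambda-s_{j+1}=\Delta_j+(\lambda-s_j)-\Delta_j/\chi_j\in[\Delta_j/2,\ \Delta_j].$$

This is (13) for $j+1$.

*The output stage.* We now know that $\lambda\in[s_J,s_J+2\Delta_J]$. Also $1+|w^*|^2=c^{-2}\le\kappa$. Put $X=\sup|w-w^*|$ and $Y=\sup|\bar r-\lambda|$, so that $Y\le2\Delta_J$. By (2),

$$\frac d{d\tau}(w-w^*)=-(w-w^*)+[I-(A-\lambda I)](\bar w-w^*)+(\bar r-\lambda)\bar w.$$

Hence (12) gives $X\le(1-1/\kappa)X+\sqrt\kappa\,Y$, that is, $X\le\kappa^{3/2}Y$. Next, $\dot r=-r+\rho(\bar w)$. By (2), (12), and the choice of $J$,

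$$Y\le\sup|r-\lambda|\le X^2\le\kappa^3Y^2\le2\Delta_J\kappa^3Y\le Y/2.$$

So $w\equiv w^*$ and $r\equiv\lambda$. The state $z^*$ just described is an equilibrium, and the claim is proved.

*Global stability.* Since $G$ is bounded, every sufficiently large ball about the origin is forward invariant. Solutions starting in such a ball converge to $z^*$ uniformly. Otherwise, there would be solutions $z_k$ in the ball and times $\tau_k\to\infty$ with $|z_k(\tau_k)-z^*|\ge\epsilon$. By the Arzelà–Ascoli theorem, a subsequence of $z_k(\tau_k+\cdot)$ would converge to a bounded solution on $\mathbb R$ different from $z^*$. Uniform convergence and continuous dependence on the initial state imply stability.

*Convergence with probability one.* We apply the theorem of Borkar and Meyn [15, Theorems 2.1 and 2.2]. Under (8), it gives $z(t)\to z^*$ almost surely when the following conditions hold:

- $f$ is Lipschitz, and $z^*$ is globally asymptotically stable.
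- $f(az)/a$ tends, as $a\to\infty$, to a field for which the origin is asymptotically stable.
- The noise is a martingale difference with conditional second moment $O(1+|z|^2)$.

For both (9) and (11), the limiting field is $-z$, and the noise condition follows from $E|\xi|^4<\infty$. In both cases $h$ is continuous at $z^*$. $\square$

*Proof of Theorem 2, Part 2:* We perturb the source twice, in ways that the state $z_0$ cannot detect. The first perturbation creates a new smallest eigenvalue. The second gives its eigenvector enough overlap with $\mathbf e$ to keep the source in $\mathcal P_\kappa$. Put

$$K=\ell^2,\quad p=N-2K\ge N/3,\quad \gamma=\exp(-\ell),\quad \alpha=\exp(-11\ell),\quad \beta=\frac1{18\ell}.$$

Choose an orthonormal basis $a_1,\dots,a_N$ with $\mathbf e=K^{-1/2}(a_1+\dots+a_K)$. We write vectors and matrices in this basis, in blocks of sizes $K,K,p$, and use the coordinate-free form of (1). With $\zeta_i$ as in Lemma 3, let

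$$D=\operatorname{diag}(\zeta_1,\dots,\zeta_K,1,\dots,1).$$

*An affine family of sources.* Let $\Theta\in[-1,1]^{2K\times p}$. Choose an index pair $(i,k)$ uniformly. Then choose signs $(\varsigma,\varsigma')$ with probabilities $(1+\varsigma\varsigma'\Theta_{ik})/4$. Let $P_\Theta$ be the distribution of

$$\xi=\tfrac12\big(\varsigma\sqrt{2K}\,a_i+\varsigma'\sqrt p\,a_{2K+k}\big)+\xi_0,$$

where $\xi_0$ is drawn independently from a fixed source with correlation matrix $\beta D$. Then $P_\Theta$ is a source that depends affinely on $\Theta$, and its correlation matrix is

$$R_\Theta=\frac14I+\beta D+\frac1{4\sqrt{2Kp}}\begin{bmatrix}0&\Theta\\ \Theta^T&0\end{bmatrix}. \tag{14}$$

Let $P_0$ correspond to $\Theta=0$. Its minor component is $a_K$, and the gap above its smallest eigenvalue is at least $\beta\gamma/\ell$. Lemma 1 gives $\delta(R_0)\ge\gamma/(18\ell^4)\ge1/\kappa$. Thus $P_0\in\mathcal P_\kappa$.

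Since $f(z_0,P_0)=0$, we have $f(z_0,P_\Theta)=\Lambda(\Theta)$ for a linear map $\Lambda$ into $\mathbb R^m$. The subspace

$$L=\Big\{C\in\mathbb R^{K\times p}:\ \Lambda\begin{bmatrix}C\\0\end{bmatrix}=\Lambda\begin{bmatrix}0\\C\end{bmatrix}=0\Big\}$$

has codimension at most $2m\le Kp/20$. Take $C\in L$ from Lemma 2, with unit vectors $\varphi,\psi$ such that $C\psi=\varphi$ and $C^T\varphi=\psi$. Define

$$H_1=\begin{bmatrix}0&0&0\\0&0&C\\0&C^T&0\end{bmatrix},\qquad H_2=\begin{bmatrix}0&0&C\\0&0&0\\C^T&0&0\end{bmatrix},\qquad v=\frac1{\sqrt2}\begin{bmatrix}0\\ \varphi\\-\psi\end{bmatrix}.$$

Both matrices have norm one. Also $H_1v=-v$ and $H_2v=-(\varphi,0,0)/\sqrt2$.

*The new eigenvalue.* For $1\le j\le K$, let $y_j=(D+\zeta_jI)^{-1}\mathbf e$. This vector is supported on the first block, and

$$y_j^TH_2v=-\frac1{\sqrt{2K}}\sum_{i=1}^K\frac{\varphi_i}{\zeta_i+\zeta_j}.$$

By Lemma 3, we can fix $j$ so that $y=y_j$ satisfies

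$$|y^TH_2v|\ge\frac{\pi\ell\exp(-\pi^2\ell)}{\sqrt2\,K}\ge\alpha,\qquad |y|\le\frac1{2\gamma}. \tag{15}$$

Put $D_1=D+(1+\zeta_j)H_1$. Then $D_1v=-\zeta_jv$, where $\gamma\le\zeta_j\le1$. All other eigenvalues of $H_1$ are at least $-1/2$, and $D$ is the identity on the last two blocks. Hence $D_1\succeq0$ on $v^\perp$.

*The overlap with $\mathbf e$.* Put $\epsilon=\alpha\gamma^2/4$ and $D_2=D_1+\epsilon H_2$. Let $\lambda'$ be the smallest eigenvalue of $D_2$, with a unit eigenvector $v'$ such that $v^Tv'\ge0$. By Weyl's inequality, $|\lambda'+\zeta_j|\le\epsilon$, and the gap above $\lambda'$ is at least $\gamma-2\epsilon\ge\gamma/2$.

On $v^\perp$ we have $D_1-\lambda'I\succeq(3\gamma/4)I$. Since $(D_1-\lambda'I)v'=-\epsilon H_2v'$, the component of $v'$ orthogonal to $v$ has length at most $4\epsilon/(3\gamma)$. Therefore

$$|v'-v|\le\sqrt2\cdot\frac{4\epsilon}{3\gamma}\le\frac{2\epsilon}\gamma. \tag{16}$$

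We have $(D_1+\zeta_jI)y=\mathbf e$ and $y^Tv=0$. These give the exact identity

$$\mathbf e^Tv'=y^T(D_1+\zeta_jI)v'=(\lambda'+\zeta_j)\,y^T(v'-v)-\epsilon\,y^TH_2v'.$$

By (15) and (16),

$$|\mathbf e^Tv'|\ge\epsilon\big(\alpha-2|y||v'-v|\big)\ge\epsilon\Big(\alpha-\frac{2\epsilon}{\gamma^2}\Big)=\frac{\alpha^2\gamma^2}8.$$

Lemma 1 now yields $\delta(D_2)\ge\alpha^4\gamma^5/128$.

*The new source.* Let $P'=P_\Theta$ with

$$\Theta=4\beta\sqrt{2Kp}\begin{bmatrix}\epsilon C\\(1+\zeta_j)C\end{bmatrix}.$$

By Lemma 2, the entries of $\Theta$ are at most $8\sqrt5\,\beta\ell<1$ in absolute value, so $P'$ is defined. Since $C\in L$, we have $f(z_0,P')=0$.

By (14), the correlation matrix of $P'$ is $R'=\frac14I+\beta D_2$. As $\|D_2\|\le4$, we have $0\prec R'\prec I$. Moreover,

$$\delta(R')=\beta\,\delta(D_2)\ge\frac{\exp(-49\ell)}{2304\,\ell}\ge\exp(-57\ell)\ge\frac1\kappa.$$

Thus $P'\in\mathcal P_\kappa$. Its minor component is $v'$. Since $a_K\perp v$, (16) gives $|a_K^Tv'|\le\alpha\gamma/2<10^{-5}$. $\square$

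*Proof of (7):* Part 1 gives the upper bound. For the lower bound, consider a globally convergent rule. It has an equilibrium for each source in $\mathcal P_\kappa$, and every such equilibrium has output $w^*$. Hence two sources with different TLS solutions cannot share an equilibrium. Put

$$\ell=\big\lfloor\min\{(\ln\kappa)/60,\ \sqrt{N/3}\}\big\rfloor.$$

If $\ell\ge1$, Part 2 gives $m>N\ell^2/120$, which is the required order.

If $\ell=0$, then $\min\{n,\ln^2\kappa\}\le3600$, and it suffices to show that $m\ge n$. Use the construction of $P_\Theta$ with a single row $\Theta\in[-1,1]^n$, namely

$$\xi=\tfrac12(\varsigma\,\mathbf e+\varsigma'\sqrt n\,\mathbf e_k)+\xi_0,\qquad E\,\xi_0\xi_0^T=\tfrac12(I-\mathbf e\mathbf e^T),$$

where $\mathbf e_1,\dots,\mathbf e_n$ are the other coordinate vectors. At $\Theta=0$ we have $w^*=0$ and $\delta=1/2$. If $m<n$, there are arbitrarily small $\Theta\ne0$ that preserve a given equilibrium. These sources lie in $\mathcal P_3$ and have $b\neq0$, so that $w^*\ne0$. This contradiction completes the proof. $\square$

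Part 2 explains the size of the cascade. An undetected smallest eigenvalue can be placed at about $\ln^2\kappa$ levels whose resolvent vectors $y_j$ are independent to within a power of $1/\kappa$. Excluding all of them costs on the order of $n$ equations per level.

## IV. SPEED OF CONVERGENCE

We next ask whether additional memory also removes the slow convergence on ill-conditioned sources. Call a rule *second order* if its mean field is an affine function $f(z,R)$ of $R$. The rules of [2]–[4], as well as (9) and (11), are of this kind.

Fix a gain $\mu>0$. The *factor* of an equilibrium is the spectral radius of $I+\mu\,\partial_zf$ there. It is the local convergence factor of the averaged recursion $z\mapsto z+\mu f(z,R)$. We call the equilibrium *attracting* if its factor is less than one.

*Theorem 3:* Let $\kappa>4$, and consider a second-order rule with continuously differentiable mean field and $m<n(n+3)/2$. Suppose that each $R\in\mathcal R_\kappa$ has an attracting equilibrium. Suppose also that, at every such equilibrium, $h$ is differentiable and equals $w^*$. Then some $R\in\mathcal R_\kappa$ has an attracting equilibrium with factor at least

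$$\frac{\sqrt\kappa-2}{\sqrt\kappa+2}.\qquad\square$$

Bounds of this form are known for stationary linear iterations, by polynomial arguments [16]. The new step is that a shortage of memory forces such a bound on a nonlinear rule with an arbitrary state.

*Proof of Theorem 3:* Let $z_0$ be an attracting equilibrium for $R_0=\operatorname{diag}(\frac12I_n,\frac14)$, which is an interior point of $\mathcal R_\kappa$. The implicit function theorem gives a locally unique, differentiable branch $z(R)$ of attracting equilibria through $z_0$. Near $R_0$ we therefore have

$$h(z(R))=w^*(R). \tag{17}$$

Let $\Lambda$ be the linear part of $R\mapsto f(z_0,R)$. Since $m\le N(N+1)/2-2$, its kernel contains a matrix $H\ne0$ with $H_{NN}=0$. The state $z_0$ is an equilibrium for every $R_s=R_0+sH$.

For small $s$, (17) gives $w^*(R_s)=0$, so $H=\operatorname{diag}(H',0)$. Multiply $H$ by a real number so that $\lambda_{\min}(H')=-\|H'\|=-1/4$. Then $\delta(R_s)=(1-s)/4$ for $0\le s\le1$, and $R_s\in\mathcal R_\kappa$ for $0\le s\le1-4/\kappa$.

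The matrix $\mathcal J(s)=\partial_zf(z_0,R_s)$ is affine in $s$. Let $\Lambda_b$ be the restriction of $\Lambda$ to variations of the block $b$. Differentiate (17) with respect to $b$ at $R_s$, for small $s$. By (2),

$$-\partial_zh(z_0)\,\mathcal J(s)^{-1}\Lambda_b=(\tfrac14I+sH')^{-1}.$$

Both sides are rational functions of $s$, and the right side has a pole at $s=1$. Hence $\mathcal J(1)$ is singular, and $T(s)=I+\mu\mathcal J(s)$ has the eigenvalue $1$ at $s=1$.

Let $\varrho$ be the largest spectral radius of $T(s)$ on $[0,1-4/\kappa]$. On this interval, the polynomial $\operatorname{tr}T(s)^k$ has degree at most $k$ and is bounded by $m\varrho^k$. Chebyshev's bound on the growth of a polynomial outside an interval gives

$$|\operatorname{tr}T(1)^k|\le m\varrho^k\Big(\frac{\sqrt\kappa+2}{\sqrt\kappa-2}\Big)^k.$$

The spectral radius of $T(1)$ equals $\limsup_k|\operatorname{tr}T(1)^k|^{1/k}$ and is at least one. Thus $\varrho\ge(\sqrt\kappa-2)/(\sqrt\kappa+2)$. The spectral radius of $T(s)$ is continuous and is less than one at $s=0$. Hence, at some $s$ in the interval, it meets the stated bound while remaining below one. $\square$

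The memory threshold is exact, because (9) has $n(n+3)/2$ variables and factor $|1-\mu|$ for every source.

The order $\sqrt\kappa$ is already attained with $2n$ variables. Apply Polyak's heavy-ball iteration [17] to the residual $Aw-b-\rho(w)w$, whose zeros are the critical points of $\rho$. At $w^*$, the Jacobian of the residual is $A-\lambda I$, with spectrum in $[1/\kappa,1]$. Polyak's parameters therefore give the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. At any other zero, the Jacobian has a nonpositive eigenvalue by interlacing, and the equilibrium is not attracting.

## V. DISCUSSIONS

The state $z_0$ in Part 2 of Theorem 2 is one that the rule reaches by learning $P_0$ correctly. The lower bound therefore applies even with a prescribed initialization, provided that the differential equation must converge again after one change of source. A re-initialization triggered by the size of the state does not help the differential equation, because the state does not move.

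The proof uses only that an equilibrium exists and that all equilibria are correct. A flow on $\mathbb R^m$ whose solutions all eventually remain in a common bounded set has an equilibrium [18, Sec. 3.4]. Hence the lower bound also covers rules of this kind for which only the output converges.

The wrong equilibrium may be unstable, and sampling noise may eventually drive the recursion away from it. It still causes a delay. Run (4) on independent samples from $P'$ with a constant gain $\mu$, starting within $\mu^{1/4}$ of $z_0$, and stop it when it leaves the unit ball about $z_0$. On this ball, $|f(z,P')|\le\Gamma|z-z_0|$ and $|F|\le\Gamma$ for some constant $\Gamma$. Thus $V(t)=E|z(t)-z_0|^2$ satisfies

$$V(t+1)\le(1+2\Gamma\mu)V(t)+\Gamma^2\mu^2.$$

It follows that $V(t)=O(\mu^{1/4})$ for $t\le\ln(1/\mu)/(8\Gamma\mu)$. If $h$ is continuous at $z_0$, recovery takes at least order $\mu^{-1}\ln(1/\mu)$ iterations as $\mu\to0$. In contrast, the differential equation of the cascade reaches any fixed accuracy in finite time, which corresponds to $O(1/\mu)$ iterations.

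Three limits of Theorem 2 should be noted. First, it concerns convergence from every initial state, while $n+1$ variables suffice for almost every initial state. Second, rules that restart on an external schedule are not of the form (4). Third, the constants are not optimized, and the cascade saves memory over (9) only when $n$ is large compared with $\ln^2\kappa$.

## VI. CONCLUSIONS

We have determined, up to absolute constants, the memory that a time-invariant TLS learning rule needs for its differential equation to converge from every initial state. For sources of bounded power and condition number at most a known $\kappa\ge3$, it is $n\min\{n,\ln^2\kappa\}$. The lower bound allows arbitrary nonlinear processing of the samples. The upper bound is attained by a cascade of anti-Hebbian units, or by storing the correlation matrix when that is cheaper.

We have also shown that the failure found by Choy and Siu occurs, for generic sources, in every smooth and locally stable rule that stores only the weights. For smooth, locally convergent second-order rules, a local convergence factor bounded away from one, uniformly in $\kappa$, first becomes possible at $n(n+3)/2$ variables.
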